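\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Two-Sample Tests for High-Dimensional Covariance Matrices:
a sharp threshold for unknown fourth moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The power available for comparing two covariance matrices depends on the
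fourth moments of the data. Frobenius-type tests use these moments for
calibration but not to weight the statistic. We determine how many
observations are needed before any test can do better in the minimax sense.
The means are known, the two sample sizes are comparable with total $n$, and
quadratic forms of the $p$-dimensional observations satisfy a kurtosis bound
and a small-ball bound. Alternatives are measured by the noncentrality
$\rho^2$ of the Wald test with known fourth moments, and $\kappa$ bounds the
condition number of the standardized fourth-moment operators. Put
$m=p(p+1)/2$ and fix $\epsilon>0$. For large $p$, and uniformly in finite
$\kappa$, the smallest detectable $\rho^2$ is of order $\kappa p$ when
$Cp\le n\le(1-\epsilon)m$, and of order $p$ when $n\ge(1+\epsilon)m$. With no
bound on $\kappa$, some finite separation is detectable if and only if
$n\ge m+2$. For fixed $\kappa$, we also find the exact limiting maximin power
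when $p\ll n\ll p^2$ and when $n\gg p^2$. In the first range it is attained
by the statistic of the normal-reference test applied to whitened data. The
lower bounds use populations concentrated near a random quadric.
\end{abstract}

\noindent{\bf KEY WORDS}: equal covariance matrices; fourth moments;
high-dimensional data; minimax testing; phase transition.

\noindent{\bf Short Title}: Covariance Testing with Unknown Fourth Moments.

\section{Introduction}

Many multivariate procedures begin by asking whether two populations share a
covariance matrix. For normal data, the covariance matrix determines the
sampling variability of its own estimator. For other data, this variability is
governed by the fourth moments, and some contrasts of the sample covariance
matrix can be far more precise than others. A test which knew these contrasts
could detect much smaller differences. In high dimensions they are difficult
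to estimate, and most tests do not look for them. This paper asks whether the
resulting loss of power can be avoided.

To state the problem, consider two independent $p$-dimensional samples
\begin{equation}\label{samples}
y_{i1},\ldots,y_{in_i}\ \mbox{ i.i.d. from } P_i,\qquad
\E(y_{i1})=0,\quad \Cov(y_{i1})=\Sigma_i,\quad i=1,2,
\end{equation}
with total sample size $n=n_1+n_2$, and the hypotheses
\begin{equation}\label{hyp}
H_0:\Sigma_1=\Sigma_2\quad\mbox{vs}\quad H_1:\Sigma_1\ne\Sigma_2 .
\end{equation}
The means are known throughout, and $m=p(p+1)/2$ is the number of distinct
entries of a covariance matrix.

For fixed $p$, Layard (1972) and Browne (1984) developed Wald-type methods
which invert an estimated $m\times m$ matrix of fourth moments. For large $p$,
Schott (2007) and Li and Chen (2012) avoided the inversion by estimating the
squared Frobenius norm of $\Sigma_1-\Sigma_2$, and Cai et al.\ (2013) used the
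largest standardized entry. Zhang et al.\ (2022) treated (\ref{hyp}) as a
problem about the means of the induced samples $y_{ij}\otimes y_{ij}$. Building
on Wang and Xu (2022), they showed that under a single kurtosis condition the
Frobenius statistic has asymptotically the null distribution it would have if
the induced samples were normal. Wang (2026) developed an $F$-type version of
this normal-reference test. Shu and Zhu (2026) combined a transformation with
coordinatewise studentization, again avoiding the full inverse. The null
distribution of fully studentized statistics in high dimensions has been
studied under symmetry by Boot and Ligtenberg (2023), and for independent
entries by Li et al.\ (2026).

These works analyze particular statistics. Lower bounds which hold for all
tests, such as those of Cai and Ma (2013), concern normal data, whose fourth
moments contain nothing further to learn. The sample fourth-moment matrix is
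singular when $n<m$, but this does not show that other methods must fail. An
induced observation has only $p$ free coordinates, and a test could try to
exploit its rank-one structure. For the same reason, lower bounds for
$m$-dimensional normal means do not transfer to (\ref{hyp}).

We settle the question for populations satisfying the kurtosis condition of
Zhang et al.\ (2022) and a small-ball condition, with comparable sample sizes.
Let $\rho^2$ be the noncentrality of the Wald test with known fourth moments.
With that knowledge, $\rho^2$ of order $p$ can be detected. Let $\kappa$ bound
the ratio between the largest and the smallest standardized variance of a
quadratic form, so that $\kappa=1$ for normal data. We prove that for large
$p$, without that knowledge, the smallest detectable $\rho^2$ is of order
\[
\kappa p\quad\mbox{if } C_0p\le n\le(1-\epsilon)m,
\qquad\qquad
p\quad\mbox{if } n\ge(1+\epsilon)m,
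\]
with constants free of $\kappa$. Thus, until $n$ reaches about $p^2/2$, no test
improves on the rate of the Frobenius statistic computed from whitened data.
Just past this point the whole factor $\kappa$ is recovered. The regime
$p^2/n\to c$, which Zhang et al.\ (2022) assumed in order to estimate
cumulants, is therefore critical for the testing problem itself. Two further
theorems sharpen this picture. When $\kappa$ is unrestricted, the threshold is
exactly $n=m+2$ for every $p\ge2$. When $\kappa$ is fixed, we obtain the exact
limiting maximin power for $p\ll n\ll p^2$ and for $n\gg p^2$.

The upper bounds follow from sample splitting, and the main contribution is
the lower bound below the threshold. It uses a normal population reweighted to
lie near a random quadric. This is a quadratic analogue of the
hidden-direction populations of Diakonikolas et al.\ (2017) and of the
negatively spiked model of Bandeira et al.\ (2020). We choose the prior on the
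quadric so that it cancels the normalizing constants of the likelihood, a
device which goes back to Kiefer and Schwartz (1965). The quadric can then be
integrated out exactly, however thin the population is. Sample sizes of order
$p^2$ also arise, for different questions, in covariance testing with
contaminated data (Diakonikolas and Kane, 2021) and in ellipsoid fitting
(Saunderson et al., 2012). To our knowledge, the threshold found here is new.

Section~\ref{main} gives the tests, the theorems and the least favourable
populations. Section~\ref{concl} discusses what remains open. All proofs are
in the Appendix.

\section{Main Results}\label{main}

\subsection{Test statistic}\label{stat}

Let $\Sym$ be the $m$-dimensional space of symmetric $p\times p$ matrices,
with $\ip{A}{B}=\tr(AB)$. We write $\|\cdot\|$ for the Euclidean or Frobenius
norm and $\|\cdot\|_{\op}$ for the operator norm. The induced observation
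$w_{ij}=y_{ij}y_{ij}^\top\in\Sym$ has mean $\Sigma_i$. Its covariance operator
$\Omega_i$ is given by
\[
\ip{B}{\Omega_iB}=v_i^2(B)=\Var(y_{i1}^\top By_{i1}),\qquad B\in\Sym .
\]
Set $\Delta=\Sigma_1-\Sigma_2$ and $\Omega_n=\Omega_1/n_1+\Omega_2/n_2$. We
measure the distance from $H_0$ by
\begin{equation}\label{rho}
\rho^2=\ip{\Delta}{\Omega_n^{-1}\Delta}
=\sup_{B\ne0}\frac{\ip{B}{\Delta}^2}{v_1^2(B)/n_1+v_2^2(B)/n_2}.
\end{equation}
This is the largest squared signal-to-noise ratio of a contrast between the
two sample covariance matrices. A common nonsingular linear transformation of
the data does not change it.

Let $W$ be a positive definite operator on $\Sym$ computed from a pilot part
of the data. From the remaining $n_1'$ and $n_2'$ observations, form the
statistic of Chen and Qin (2010) in the inner product defined by $W$:
\[
T_W=\sum_{i=1}^2\frac{1}{n_i'(n_i'-1)}\sum_{j\ne k}\ip{w_{ij}}{Ww_{ik}}
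-\frac{2}{n_1'n_2'}\sum_{j,k}\ip{w_{1j}}{Ww_{2k}} .
\]
Given $W$, its mean is $\mu_W=\ip{\Delta}{W\Delta}$, and its null variance is
\[
\sigma_W^2=\sum_{i=1}^2\frac{2\tr\{(W\Omega_i)^2\}}{n_i'(n_i'-1)}
+\frac{4\tr(W\Omega_1W\Omega_2)}{n_1'n_2'} .
\]
We estimate $\tr(W\Omega_iW\Omega_l)$ by averaging
$\ip{w-w'}{W(w''-w''')}^2/4$ over $\lfloor\min(n_1',n_2')/4\rfloor$ disjoint
quadruples of non-pilot observations, with $w,w'$ from sample $i$ and
$w'',w'''$ from sample $l$. This gives an estimator $\hat\sigma_W^2$. The test
rejects for large $T_W/\hat\sigma_W$.

Two choices of $W$ are used. The \emph{Frobenius test} takes
$WB=\hat\Sigma^{-1}B\hat\Sigma^{-1}$, where $\hat\Sigma$ is the average of
$w_{1j}$ over a pilot part of the first sample. Then $T_W$ is the statistic of
Zhang et al.\ (2022) for the whitened data $\hat\Sigma^{-1/2}y_{ij}$. The
\emph{Wald test} takes $W=S^{-1}$, where $S$ is a pilot covariance operator of
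the induced observations. The pilots are specified in the proofs. Neither
test uses $\kappa$.

\subsection{Minimax detection boundary}

Fix $\tau\in(0,1/2]$ and $\gamma<\infty$, and let $\kappa\in[1,\infty]$. We use
the following conditions. Conditions C2--C4 are required for all nonzero
$B,B'\in\Sym$ and all $i,l\in\{1,2\}$.
\begin{description}
\item[C1.] $\min(n_1,n_2)\ge\tau n$.
\item[C2.] $\E\{y_{i1}^\top By_{i1}-\tr(B\Sigma_i)\}^4\le\gamma v_i^4(B)<\infty$.
\item[C3.] With $v(B)=\max\{v_1(B),v_2(B)\}$, we have
$\Pr\{|y_{i1}^\top By_{i1}-x|\le t\,v(B)\}\le\gamma t^{1/4}$ for all real $x$
and all $t>0$.
\item[C4.] With $V_i(B)=v_i^2(B)/\tr\{(B\Sigma_i)^2\}$, we have
$V_i(B)\le\kappa V_l(B')$.
\end{description}
Let $\calP(\gamma,\kappa)$ be the class of pairs $(P_1,P_2)$ of mean-zero laws
satisfying C2--C4. Throughout, $\gamma\ge\gamma_0$, where $\gamma_0$ is an
absolute constant large enough for the populations constructed in the
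Appendix.

\begin{rem}\label{remC}
By Minkowski's inequality, C2 is equivalent to Condition C2 of Zhang et al.\
(2022). Condition C3 makes $\Sigma_i$ and $\Omega_i$ nonsingular. With
Chebyshev's inequality it also gives $v(B)\le C v_i(B)$, where $C$ depends
only on $\gamma$, so that $\Omega_1$ and $\Omega_2$ are comparable. By Carbery
and Wright (2001), log-concave populations with comparable $\Omega_1$ and
$\Omega_2$ satisfy C2 and C3 with $\gamma$ free of $p$. The components need not
be independent, and the spectrum of the common covariance matrix under $H_0$
is unrestricted.
\end{rem}

\begin{rem}
Normal data have $V_i\equiv2$, so that C4 holds with $\kappa=1$. For
independent uniform components the smallest admissible $\kappa$ is $5/2$. For
the uniform distribution on a solid ellipsoid it is $(p+2)/2$. In general,
$\kappa$ is large when the data nearly satisfy a quadratic equation. For
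$\kappa=\infty$, C4 is void.
\end{rem}

Fix $0<\alpha<\beta<1$. A possibly randomized test $\varphi$ has level $\alpha$
if $\E\varphi\le\alpha$ for every pair in $\calP(\gamma,\kappa)$ with
$\Sigma_1=\Sigma_2$. The maximin power and the detection boundary are
\[
\beta_*(r)=\sup_{\varphi\ \text{of level}\ \alpha}\
\inf\{\E\varphi:(P_1,P_2)\in\calP(\gamma,\kappa),\ \rho^2\ge r\},
\qquad
r_*=\inf\{r:\beta_*(r)\ge\beta\}.
\]

\begin{thm}\label{rate}
Fix $\epsilon\in(0,1)$. There are positive constants $c,C,C_0,p_0$, depending
only on $\alpha,\beta,\tau,\gamma,\epsilon$, such that the following hold
under Condition C1 for all $p\ge p_0$ and all $\kappa\in[1,\infty)$.
\begin{enumerate}
\item[(a)] If $C_0p\le n\le(1-\epsilon)m$, then
$c\kappa p\le r_*\le C\kappa p$. The upper bound is attained by the Frobenius
test. The lower bound holds whenever $p\le n\le(1-\epsilon)m$.
\item[(b)] If $n\ge(1+\epsilon)m$, then $cp\le r_*\le Cp$. The upper bound is
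attained by the Wald test.
\end{enumerate}
\end{thm}

In Theorem~\ref{rate}, $\kappa$ may grow with $p$ at any rate. Increasing the
sample size from $0.99m$ to $1.01m$ can therefore reduce the detection
boundary by an arbitrarily large factor. Before that point, the order of the
boundary does not improve at all as $n$ grows from a multiple of $p$ to
$0.99m$.

\subsection{Exact sample size threshold}

When nothing is assumed about the condition number, the threshold can be
located exactly. Condition C1 is not needed here.

\begin{thm}\label{exact}
Let $\kappa=\infty$, $p\ge2$ and $n_1,n_2\ge1$. If $n\le m+1$, then
$\beta_*(r)=\alpha$ for every $r>0$. If $n\ge m+2$, then $\beta_*(r)\to1$ as
$r\to\infty$. In particular, $r_*<\infty$ if and only if
$n\ge p(p+1)/2+2$.
\end{thm}

\begin{rem}
The number $m+2$ is the smallest sample size for which Hotelling's two-sample
statistic can be computed from the induced samples. By Theorem~\ref{exact}, no
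regularization or projection method has nontrivial maximin power over this
class with even one observation fewer.
\end{rem}

\subsection{Asymptotic power}

For bounded $\kappa$, the loss in Theorem~\ref{rate} is a constant factor. The
next theorem shows that this factor is exactly $\kappa$ when $p\ll n\ll p^2$.
Let $\Phi$ be the standard normal distribution function and let
$z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{thm}\label{power}
Fix $h>0$ and $\kappa\in[1,\infty)$, and let $n,p\to\infty$ under Condition C1.
\begin{enumerate}
\item[(a)] If $p/n\to0$ and $n/p^2\to0$, then
$\beta_*(hp)\to\Phi(-z_\alpha+h/\kappa)$.
\item[(b)] If $n/p^2\to\infty$, then $\beta_*(hp)\to\Phi(-z_\alpha+h)$. This
also holds for $\kappa=\infty$.
\end{enumerate}
With the rejection region $T_W>z_\alpha\hat\sigma_W$, the Frobenius test in (a)
and the Wald test in (b) have null rejection probability tending to $\alpha$
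uniformly over the class, and their minimum powers tend to these limits.
\end{thm}

\begin{rem}
If $\Omega_n$ is known, we may take $W=\Omega_n^{-1}$. By Lemma~\ref{LT}, the
power at $\rho^2=hp$ then tends to $\Phi(-z_\alpha+h)$, whatever the relative
growth of $n$ and $p$. The smaller limit in (a) is thus the cost of not knowing
the fourth-moment operator.
\end{rem}

\subsection{Least favourable populations}\label{lfp}

Let $\calN$ be the law $N_p(0,I)$, let $\E_0$ be expectation under it, and let
$\phi_\eta$ be the density of $N(0,\eta^2)$. Put
$Q_B(y)=\{y^\top By-\tr(B)\}/\sqrt2$, so that $\E_0(Q_AQ_B)=\ip{A}{B}$. Let
$\Sym_0\subset\Sym$ be the space of traceless matrices, of dimension $d=m-1$.
For $A\in\Sym_0$, define the probability law
\begin{equation}\label{planted}
P_{A,z,\eta}(dy)\propto\phi_\eta\{Q_A(y)-z\}\,\calN(dy).
\end{equation}
It has mean zero by symmetry. For small $\eta$, it lies in a thin layer around
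the quadric $\{Q_A=z\}$. Two such populations with different $z$ are easy to
distinguish if $A$ is known.

Let $\calG$ be the law $N(0,I/d)$ on $\Sym_0$. For points $y_1,\ldots,y_N$, set
\begin{equation}\label{gram}
u_j=\frac{y_jy_j^\top-\|y_j\|^2I/p}{\sqrt{2d}}\in\Sym_0,\qquad
K=(\ip{u_j}{u_k})_{j,k\le N}.
\end{equation}
Then $Q_A(y_j)=\sqrt d\,\ip{A}{u_j}$. For $A\sim\calG$, the vector of these
values is $N_N(0,K)$. Hence, for $x\in\mathbb R^N$,
\begin{equation}\label{identity}
\int\prod_{j=1}^N\phi_\eta\{Q_A(y_j)-x_j\}\,\calG(dA)
=\frac{\exp\{-x^\top(K+\eta^2I)^{-1}x/2\}}
{(2\pi)^{N/2}\det(K+\eta^2I)^{1/2}} .
\end{equation}
The left side omits the normalizing constants of (\ref{planted}), so we absorb
them into the prior on $A$. Two facts must then be proved: the reweighted
prior still produces populations in $\calP(\gamma,\kappa)$, and the inverse
Gram matrix is not too large. Lemmas~\ref{Lprior} and~\ref{Lgram} show that
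both hold as long as $N/m$ stays below one.

\section{Concluding Remarks}\label{concl}

Under Conditions C1--C4 and with known means, the minimax cost of unknown
fourth moments changes abruptly at $n=p^2/2$. From a multiple of $p$ up to this
threshold, the whitened Frobenius statistic is rate optimal. For fixed
$\kappa$ and $p\ll n\ll p^2$, it is also asymptotically maximin. Beyond the
threshold, a Wald test attains the rate available with known fourth moments.

The lower bounds remain valid when the means are unknown, but the upper bounds
are proved here for known means only. The results concern the whole class
$\calP(\gamma,\kappa)$, and smaller models, such as elliptical populations, may
allow adaptation from fewer observations. We have not determined the boundary
for finite $\kappa$ when $n/m\to1$, or the exact maximin power when $n/m$ has
a finite positive limit. For the latter problem, (\ref{identity}) suggests a
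ridge-regularized Wald statistic.

\bigskip
\appendix
\centerline{APPENDIX: Technical Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\medskip

Unless stated otherwise, $c$ and $C$ are positive constants depending at most
on $\alpha,\beta,\tau,\gamma,\epsilon$. Besides Gaussian hypercontractivity,
Gaussian concentration and the Gaussian Poincar\'e inequality, we use the
following known results.
\begin{description}
\item[F1] (Oliveira, 2016). Let $x_1,\ldots,x_k\in\mathbb R^q$ be i.i.d., with
$\E(x_1x_1^\top)=I$ and $\E(a^\top x_1)^4\le\gamma'$ for unit $a$. With
probability at least $1-2e^{-t}$, we have
$k^{-1}\sum_jx_jx_j^\top\succeq[1-C\{\gamma'(q+t)/k\}^{1/2}]I$, where $C$ is
absolute.
\item[F2] (de Jong, 1987). Consider a sum $\sum_{j<k}h_{jk}(X_j,X_k)$ of
degenerate kernels of independent variables, with variance $\sigma^2$. It is
asymptotically normal if the sums over distinct indices of $\E h_{jk}^4$,
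$\E(h_{jk}^2h_{jl}^2)$ and $\E(h_{ij}h_{jk}h_{kl}h_{li})$ are all
$o(\sigma^4)$.
\item[F3] (Hanson--Wright; see Rudelson and Vershynin, 2013). Let $s$ have
independent entries with mean $0$ and variance $1$, bounded by $\tau^{-1/2}$.
Then $\Pr\{|s^\top Ds-\tr(D)|>x\}\le
2\exp\{-c\min(x^2/\|D\|^2,x/\|D\|_{\op})\}$.
\item[F4] (Esseen's inequality).
$\sup_x\Pr(|X-x|\le t)\le Ct\int_{|u|\le1/t}|\E e^{\mathrm iuX}|\,du$, where
$C$ is absolute.
\item[F5] (Neyman--Pearson lemma). Suppose that likelihood ratios converge in
null distribution to $\exp(v\xi-v^2/2)$, where $\xi\sim N(0,1)$ and $v>0$.
Then tests of size at most $\alpha+o(1)$ have power at most
$\Phi(-z_\alpha+v)+o(1)$.
\end{description}
Diagonalizing $B$ and applying F4 gives
\begin{equation}\label{cf}
|\E_0e^{\mathrm iQ_B}|=\det(I+2B^2)^{-1/4}\le(1+2\|B\|^2)^{-1/4},\qquad
\sup_x\calN\{|Q_B-x|\le t\|B\|\}\le C\sqrt t ,
\end{equation}
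the latter for $B\neq0$. We also set
\[
\ell_1=(n_2/n_1)^{1/2},\qquad\ell_2=-(n_1/n_2)^{1/2},\qquad
\pi\{\ell_i\}=n_i/n .
\]
The law $\pi$ has mean $0$ and variance $1$, and
$(\ell_1-\ell_2)^2/(1/n_1+1/n_2)=n$.

\subsection*{A.1\quad Lemmas}

\begin{lem}\label{LT}
Assume C2, $n_i'\ge cn$ and $n\to\infty$, and let $W$ be nonrandom. Put
$\Omega'=\Omega_1/n_1'+\Omega_2/n_2'$ and
$\lambda_W=\|W^{1/2}\Omega'W^{1/2}\|_{\op}$. Then $T_W=\mu_W+L_W+T_W^0$, where
the last two terms have mean zero and
\[
\E L_W^2\le4\lambda_W\mu_W,\qquad
\E(T_W^0)^2=\sigma_W^2=2\tr\{(W\Omega')^2\}\{1+O(1/n)\},\qquad
\lambda_W\le\sigma_W .
\]
Moreover, $\E(\hat\sigma_W^2/\sigma_W^2-1)^2\le C/n$. If
$\lambda_W=o(\sigma_W)$, then $T_W^0/\sigma_W$ tends to $N(0,1)$ in
distribution.
\end{lem}

\begin{proof}
Let $T_W^0$ be the statistic computed from $w_{ij}-\Sigma_i$, and let
$L_W=2\ip{W\Delta}{\bar w_1-\bar w_2-\Delta}$, where the bars denote means of
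the non-pilot observations. The decomposition and the displayed relations
follow by expansion. Let $x,x'$ be independent centered induced observations,
and let $x$ have covariance operator $\Omega$. Then C2 and Minkowski's
inequality give
\[
\E\ip{x}{Wx'}^4\le\gamma\E\ip{x'}{W\Omega Wx'}^2
\le\gamma^2\{\E\ip{x}{Wx'}^2\}^2 .
\]
The same holds for differences of two observations from one sample, with
$\max(\gamma,3)$ in place of $\gamma$. This proves the bound for
$\hat\sigma_W^2$. It also shows that the first two sums in F2 are
$O(\sigma_W^4/n)$. Each term of the third sum is $O(n^{-8})$ times the trace of
a product of four operators $W^{1/2}\Omega_iW^{1/2}$. These operators have
operator norm $O(n\lambda_W)$ and Frobenius norm $O(n\sigma_W)$. The third sum
is therefore $O(\lambda_W^2\sigma_W^2)$, and F2 applies.
\end{proof}

The next lemma is a second-moment argument for normal data, of the kind used
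by Cai and Ma (2013).

\begin{lem}\label{LG}
Assume C1 and $n\ge p\to\infty$. Uniformly in $\kappa\in[1,\infty]$, we have
$r_*\ge cp$ for large $p$. If $p/n\to0$, then
$\limsup\beta_*(hp)\le\Phi(-z_\alpha+h)$ for each $h>0$.
\end{lem}

\begin{proof}
Let $A$ be symmetric, with zero diagonal and independent equiprobable entries
$\pm\{p(p-1)\}^{-1/2}$ above it. Condition on $\|A\|_{\op}\le3/\sqrt p$, an
event of probability $1-o(1)$. Take $P_i=N_p(0,I+\delta\ell_iA)$ with
$n\delta^2=2hp$. Then $\|\Sigma_i-I\|_{\op}\to0$. Hence the pair belongs to
$\calP(\gamma_0,1)$ by (\ref{cf}), and $\rho^2=hp\{1+o(1)\}$.

Let $L$ be the likelihood ratio of this mixture to the null pair
$(\calN,\calN)$, and let $A'$ be an independent copy of $A$. Since
$\|AA'\|^2\le9/p$ and $\sum_in_i\ell_i^2=n$, the null second moment of $L$ is
\[
\E\prod_{i=1}^2\det(I-\delta^2\ell_i^2AA')^{-n_i/2}
\le\E\exp\{hp\ip{A}{A'}+Ch^2p/n\}
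\le\exp(h^2+Ch^2p/n)\{1+o(1)\}.
\]
The last step uses $\cosh x\le e^{x^2/2}$. For a small constant $h$, the total
variation distance is below $(\beta-\alpha)/2$. This proves the first claim.

Now let $p/n\to0$. Let $T$ be $T_I$, computed without a pilot and divided by
its standard deviation under $(\calN,\calN)$. By Lemma~\ref{LT}, $T$ tends to
$N(0,1)$ under the null pair and to $N(h,1)$ under the mixture. Put
$\psi(x)=\min\{\exp(hx-h^2/2),b\}$. Under the null pair,
\[
\limsup\E\{L-\psi(T)\}^2\le e^{h^2}-2\E\psi(\xi+h)+\E\psi^2(\xi)
=\E\{e^{h\xi-h^2/2}-\psi(\xi)\}^2,
\]
which tends to $0$ as $b\to\infty$. Thus F5 applies with $v=h$. Use this with
any $h'>h$ in place of $h$, and let $h'\downarrow h$.
\end{proof}

Let $f_A$ be the density of $Q_A$ under $\calN$. If $\|A\|=1$ and
$\|A\|_{\op}\le a$, concavity of the logarithm gives
\begin{equation}\label{flat}
\det(I+xA^2)\ge(1+xa^2)^{1/a^2},\qquad x\ge0 .
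\end{equation}
By Lyapunov's theorem, (\ref{cf}), (\ref{flat}) and dominated convergence in
the Fourier inversion formula,
\begin{equation}\label{llt}
\sup_x|f_A(x)-\phi_1(x)|\to0\qquad\mbox{as }\|A\|_{\op}\to0
\mbox{ with }\|A\|=1,
\end{equation}
uniformly in $p$. We may thus fix an absolute $a_0\le1/4$ with the following
property. Whenever $\|A\|=1$ and $\|A\|_{\op}\le a_0$, the functions $f_A$ and
$|f_A'|$ are bounded above, and $f_A$ is bounded below on $[-2,2]$, by positive
absolute constants.

Call $P_{A,z,\eta}$ \emph{regular} if $0\ne A\in\Sym_0$,
$\|A\|_{\op}\le a_0\|A\|$ and $|z|\le\|A\|$. Multiplying $A,z,\eta$ by a common
positive number does not change the law.

\begin{lem}\label{Lplant}
Let $P=P_{A,z,\eta}$ be regular, with $\|A\|=1$. For $B=bA+B'\in\Sym$ with
$B'\perp A$, put $|B|_\eta^2=b^2\min(\eta,1)^2+\|B'\|^2$. The following hold
with absolute constants.
\begin{enumerate}
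\item[(i)] $\E_PX^2\le C_q\E_0X^2$ for every polynomial $X$ of degree at most
$q$, where $C_q$ depends only on $q$.
\item[(ii)] For $B\ne0$, we have $\E_P(Q_B-bz)^4\le C|B|_\eta^4$ and
$\sup_xP\{|Q_B-x|\le t|B|_\eta\}\le Ct^{1/4}$. In particular,
$c|B|_\eta^2\le\Var_P(Q_B)\le C|B|_\eta^2$.
\item[(iii)] $cI\preceq\E_P(yy^\top)\preceq CI$ and
$|\E_P\|y\|^2-p|\le C$.
\item[(iv)] For $|z_1|,|z_2|\le1$, the pair $(P_{A,z_1,\eta},P_{A,z_2,\eta})$
belongs to $\calP(\gamma_0,C_1/\min(\eta,1)^2)$. If $\eta\le1$, it has
$\rho^2\ge c(z_1-z_2)^2/\{\eta^2(1/n_1+1/n_2)\}$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $Q=Q_A$ and $H(x)=\phi_\eta(x-z)$. The lower bound on $f_A$ gives
$\E_0H(Q)\ge c/\max(1,\eta)$. If $\eta\ge1$, then $dP/d\calN\le C$, and (i) and
(ii) follow from hypercontractivity and (\ref{cf}). In proving (i) and (ii) we
may therefore take $\eta\le1$.

(i) Let $\tilde H$ be the primitive of $H$ with values in $[0,1]$, and put
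$U=X^2\nabla Q/\|\nabla Q\|^2$. Gaussian integration by parts, as in
Malliavin's formula for a density, gives
\[
\E_0\{X^2H(Q)\}=\E_0\{\tilde H(Q)(y^\top U-\operatorname{div}U)\}
\le C\E_0\left\{\frac{X^2(1+|Q|)}{\|\nabla Q\|^2}
+\frac{|X|\,\|\nabla X\|}{\|\nabla Q\|}\right\}.
\]
Here $\nabla Q=\sqrt2Ay$, $y^\top\nabla Q=2Q$ and
$\operatorname{div}\nabla Q=0$. The identity is justified by adding a constant
to the denominator of $U$ and letting it tend to zero. By (\ref{flat}),
$\E_0\exp(-t\|\nabla Q\|^2)\le(1+t/4)^{-8}$, so that
$\E_0\|\nabla Q\|^{-8}\le C$. Also $\E_0\|\nabla X\|^2\le q\E_0X^2$. H\"older's
inequality and hypercontractivity now prove (i).

(ii) Since $f_A$ is bounded, $\E_P(Q-z)^4\le C\eta^4$. Together with (i) for
$X=Q_{B'}^2$, this gives the moment bound. Fourier inversion of $H$ gives
\[
|\E_Pe^{\mathrm iuQ_B}|\le C\int e^{-\eta^2t^2/2}g(t)\,dt,\qquad
g(t)=\det\{I+2(tA+uB)^2\}^{-1/4}.
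\]
We bound $g$ by a multiplicative inequality in the spirit of Bentkus and
G\"otze (1999). For symmetric $X,Y$, we have $(X-Y)^2\preceq2X^2+2Y^2$, and
hence
\[
\det\{I+(X-Y)^2\}\le\det(I+2X^2)\det(I+2Y^2).
\]
If $t_0$ maximizes $g$, it follows that
$g^2(t)\le g(t)g(t_0)\le\det\{I+(t-t_0)^2A^2\}^{-1/4}$. By (\ref{flat}) with
$a=1/4$, we obtain $\int g^{1/2}\le C$. On the other hand, (\ref{cf}) gives
\[
e^{-\eta^2t^2/2}g^{1/2}(t)
\le\bigl[(1+\eta^2t^2)\{1+(t+ub)^2+u^2\|B'\|^2\}\bigr]^{-1/8}
\le(1+u^2|B|_\eta^2/2)^{-1/8},
\]
because $\eta^2t^2+(t+ub)^2\ge\eta^2u^2b^2/2$. Thus
$|\E_Pe^{\mathrm iuQ_B}|\le C(|u|\,|B|_\eta)^{-1/4}$, and F4 gives the
small-ball bound. The lower bound on the variance follows from it.

(iii) The upper matrix bound follows from (i). For a unit vector $e$ and
$B=ee^\top$, we have $|b|\le a_0$ and so $|B|_\eta\ge1/2$. Then (ii) gives
$P\{(e^\top y)^2\le c\}\le1/2$, which proves the lower bound. Next,
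\[
\E_0\{(\|y\|^2-p)H(Q)\}=2\E_0\{QH'(Q)\}=-2\int H(x)\{xf_A(x)\}'\,dx .
\]
For $\eta\le1$ the last integral is bounded. For $\eta\ge1$ the middle
expression is $O(\eta^{-2})$. Dividing by $\E_0H(Q)$ proves the claim.

(iv) Membership follows from (ii) and (iii). The laws $P_{A,z,\eta}$ form an
exponential family in $z$, so that
\begin{equation}\label{deriv}
\frac{d}{dz}\E_{P_{A,z,\eta}}(Q_A)=\eta^{-2}\Var_{P_{A,z,\eta}}(Q_A).
\end{equation}
For $\eta\le1$, the right side lies between $c$ and $C$ by (ii). Take $B=A$ in
(\ref{rho}).
\end{proof}

\begin{lem}\label{Lprior}
There is $\zeta=\zeta(\epsilon)>0$ with the following property. Let
$N\le(1-\epsilon/2)d$. Let $\nu$ be a probability law with a bounded density
and $\int x^2d\nu\le\zeta$, and put $Z(A)=\int f_A\,d\nu$. Then the probability
law proportional to $Z^N(A)\calG(dA)$ gives probability $1-o(1)$ to
\[
\calA=\{A:\epsilon/4\le\|A\|^2\le2,\ \|A\|_{\op}\le a_0\|A\|\}
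\]
as $p\to\infty$, uniformly in $N$ and $\nu$.
\end{lem}

\begin{proof}
Write $A=r\theta$ with $r=\|A\|$, and let $\calG'$ be the probability law
proportional to $r^{-N}\calG(dA)$. Under $\calG'$, the direction $\theta$ is
uniform on the unit sphere of $\Sym_0$, and independently
$r^2\sim\chi^2_{d-N}/d$. The law in the statement is proportional to
$R^N\calG'$, where
\[
R=\sqrt{2\pi}\,rZ(A)=\sqrt{2\pi}\int f_\theta(x/r)\,\nu(dx)
\le\sqrt{2\pi}\sup f_\theta .
\]
For large $p$, we have $\calG'\{r^2\notin[\epsilon/4,2]\}\le e^{-c_1d}$ with
$c_1=c_1(\epsilon)>0$. By (\ref{llt}), choose $a\le a_0$ so that
$R\le e^{c_1/2}$ whenever $\|\theta\|_{\op}\le a$. The integral of $R^N$ over
$\calA^c\cap\{\|\theta\|_{\op}\le a\}$ is then at most $e^{-c_1d/2}$.

We turn to $\{\|\theta\|_{\op}>a\}$. Order the eigenvalues $\lambda_j$ of
$\theta$ by decreasing modulus. Put $k=\lceil\sqrt p\,\rceil$ and
$b^2=\sum_{j>k}\lambda_j^2$. The numbers $\min(\lambda_j^2,\lambda_k^2)$ have
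sum at least $b^2$, and each is at most a fraction $1/k$ of their sum. As in
(\ref{flat}), this gives $\det(I+2t^2\theta^2)\ge(1+2t^2b^2/k)^k$. Therefore
\begin{equation}\label{Rb}
R\le(2\pi)^{-1/2}\int(1+2t^2b^2/k)^{-k/4}dt=\{1+o(1)\}/b .
\end{equation}

Suppose $b\le t<1$. Then $\theta$ is within distance $t$ of a matrix $XY^\top$
with $X,Y\in[-1,1]^{p\times k}$. Round the entries of $X$ and $Y$ towards zero
to multiples of $t/p^3$. This moves $XY^\top$ by at most $2kt/p^2\le t/p$, and
leaves at most $(3p^3/t)^{2pk}$ possibilities. A ball of radius $t'<1$ meets
the unit sphere of $\Sym_0$ in a cap of angular radius at most $\arcsin t'$.
Such a cap has measure at most $(t')^{d-1}$, and this bound is trivial for
$t'\ge1$. With $d_1=d-1-2pk$, we obtain
\begin{equation}\label{tailb}
\calG'(b\le t)\le(3p^3/t)^{2pk}\{t(1+1/p)\}^{d-1}=e^{o(d)}t^{d_1},
\qquad0<t<1 .
\end{equation}
For large $p$, $d_1-N\ge\epsilon d/4$. If $\|\theta\|_{\op}>a$, then
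$b\le t_0=(1-a^2)^{1/2}$. By (\ref{Rb}), (\ref{tailb}) and integration by
parts,
\[
\int_{\|\theta\|_{\op}>a}R^Nd\calG'
\le e^{o(d)}\frac{d_1}{d_1-N}\,t_0^{d_1-N}.
\]
Hence $\int_{\calA^c}R^Nd\calG'\le e^{-c_2d}$ for large $p$, where
$c_2=c_2(\epsilon)>0$ does not depend on $\nu$.

Finally, (\ref{tailb}) shows that $\|\theta\|_{\op}\to0$ in
$\calG'$-probability. By (\ref{llt}), with $\calG'$-probability $1-o(1)$,
\[
R\ge\int e^{-x^2/(2r^2)}\nu(dx)-o(1)\ge1-2\zeta/\epsilon-o(1)\ge e^{-c_2/2},
\]
provided $\zeta$ is small. Thus $\int R^Nd\calG'\ge e^{-c_2d/2}/2$, and the
lemma follows.
\end{proof}

\begin{lem}\label{Lgram}
Let $p\le N\le(1-\epsilon/2)d$, and let $y_1,\ldots,y_N$ be independent with
regular laws, not necessarily equal. For any $\eta>0$, put
\[
M=(K+\eta^2I)^{-1},\qquad\omega=(1+\eta^2)^{-1},\qquad D=M-\omega I .
\]
Then $\|D\|^2+|\tr(D)|=O_P(N^2/p^2)$ as $p\to\infty$, uniformly in $N$, $\eta$
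and the laws.
\end{lem}

\begin{proof}
By Lemma~\ref{Lplant}(i), $\E\ip{B}{u_j}^2\le C\|B\|^2/d$ for $B\in\Sym_0$. For
an orthogonal projection $\Pi$ on $\Sym_0$, consider the quartic polynomial
$X=\|\Pi u_j\|^2$. We have $\E_0X=\operatorname{rank}(\Pi)/d$ and
$\|\nabla X\|\le C\|u_j\|\,\|y_j\|/\sqrt d$. By the Poincar\'e inequality, its
variance under $\calN$ is at most $C/p$. Hypercontractivity and
Lemma~\ref{Lplant}(i) then give
\begin{equation}\label{proj}
\E\{\|\Pi u_j\|^2-\operatorname{rank}(\Pi)/d\}^6\le Cp^{-3}.
\end{equation}
Let $\Pi_j$ project onto the orthogonal complement of the span of
$\{u_k:k\ne j\}$. It is independent of $u_j$ and has rank at least
$d-N\ge\epsilon d/2$. By (\ref{proj}), the event
$\calE_0=\{\min_j\|\Pi_ju_j\|^2\ge\epsilon/4\}$ has probability at least
$1-CN/p^3=1-o(1)$.

Let $K^{(j)}$ and $M^{(j)}$ be the matrices computed without $y_j$, and let
$k_j=(K_{kj})_{k\ne j}$. The block inversion formula gives
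\[
M_{jj}^{-1}=\eta^2+K_{jj}-q_j,\qquad
\sum_{k\ne j}M_{kj}^2=M_{jj}^2\|M^{(j)}k_j\|^2,
\]
where $0\le q_j=k_j^\top M^{(j)}k_j\le\|(I-\Pi_j)u_j\|^2$. On $\calE_0$, we thus
have $M_{jj}\le4/\epsilon$ for all $j$. By interlacing, we also have
$\tr(M^{(j)})\le\tr(M)\le4N/\epsilon$ there. Given the other observations, the
mean of $\|M^{(j)}k_j\|^2$ is at most
\[
Cd^{-1}\tr(M^{(j)}K^{(j)}M^{(j)})\le Cd^{-1}\tr(M^{(j)}).
\]
The event $\{\tr(M^{(j)})\le4N/\epsilon\}$ contains $\calE_0$ and does not
involve $y_j$. Consequently
\[
\E\Bigl(1_{\calE_0}\sum_{j\ne k}D_{jk}^2\Bigr)\le CN^2/d .
\]

For the diagonal, put $e_j=K_{jj}-1-q_j$. Then
\[
D_{jj}=-\omega M_{jj}e_j=-\omega^2e_j+\omega^2M_{jj}e_j^2 .
\]
We have $\E q_j\le CN/d$. By (\ref{proj}), $\E(K_{jj}-1)^2\le C/p$ and
$\E q_j^2\le C(N^2/d^2+1/p)$. Since $K_{jj}=\|y_j\|^4/\{p(p+2)\}$,
parts (i) and (iii) of Lemma~\ref{Lplant} give $|\E K_{jj}-1|\le C/p$. Using
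independence of the $K_{jj}$ and $p\le N\le d$, we obtain
\[
\E\sum_je_j^2+\E\Bigl|\sum_je_j\Bigr|
\le C\{N/p+(N/p)^{1/2}+N^2/d\}\le CN^2/p^2 .
\]
Markov's inequality on $\calE_0$ completes the proof.
\end{proof}

\subsection*{A.2\quad Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{rate}]
\emph{Lower bounds.} Lemma~\ref{LG} gives the lower bound in (b). It also gives
the one in (a) for $\kappa\le\kappa_0$, for any constant $\kappa_0$. Let now
$p\le n\le(1-\epsilon)m$ and $\kappa\ge\kappa_0$. Set
\[
N=n+\lceil n^{3/4}\rceil,\qquad\eta^2=2C_1/\kappa,\qquad
\delta^2=\lambda p/N,\qquad\eta_0^2=\eta^2+\delta^2 .
\]
For large $p$, we have $N\le(1-\epsilon/2)d$. Take $\kappa_0$ large and the
constant $\lambda$ small enough that
$\eta^2+\delta^2/\tau\le\min(\zeta,\epsilon/4)$. With $\omega$ as in
Lemma~\ref{Lgram}, define two probability laws for a matrix $A$, observations
$y=(y_1,\ldots,y_N)$ and labels $s=(s_1,\ldots,s_N)^\top$:
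\begin{align}
\PP_0&\propto\calG(dA)\prod_{j=1}^N
\phi_{\eta_0}\{Q_A(y_j)\}\,\calN(dy_j)\,\pi(ds_j),\notag\\
\PP_1&\propto\calG(dA)\prod_{j=1}^N
\phi_\eta\{Q_A(y_j)-\delta s_j\}\,e^{\omega\delta^2s_j^2/2}\,
\calN(dy_j)\,\pi(ds_j).\label{P1}
\end{align}
Given $(A,s)$, the $y_j$ are independent. Their laws are $P_{A,0,\eta_0}$ under
$\PP_0$ and $P_{A,\delta s_j,\eta}$ under $\PP_1$. In both cases the marginal
law of $A$ has the form in Lemma~\ref{Lprior}. The law $\nu$ is
$N(0,\eta_0^2)$ under $\PP_0$, and a mixture of the two laws
$N(\delta\ell_i,\eta^2)$ under $\PP_1$. Hence $A\in\calA$ with probability
$1-o(1)$ under both.

For $A\in\calA$, all these populations are regular, and
$\eta/\sqrt2\le\eta/\|A\|\le\eta_0/\|A\|\le1$. By Lemma~\ref{Lplant}(iv), the
null pair $(P_{A,0,\eta_0},P_{A,0,\eta_0})$ and the pair
$(P_{A,\delta\ell_1,\eta},P_{A,\delta\ell_2,\eta})$ belong to
$\calP(\gamma_0,\kappa)$. The latter has
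\[
\rho^2\ge cn\delta^2/\eta^2\ge c_3\lambda\kappa p .
\]

Let $\varphi$ have level $\alpha$. Define $\tilde\varphi(y,s)$ by applying
$\varphi$ to the first $n_1$ observations with label $\ell_1$ and the first
$n_2$ with label $\ell_2$. Set $\tilde\varphi=1$ if there are too few of either
label. Under $\PP_0$ the labels are i.i.d.\ from $\pi$, so this exception has
probability $o(1)$. Therefore
\begin{equation}\label{reduce}
\E_{\PP_0}\tilde\varphi\le\alpha+o(1),\qquad
\E_{\PP_1}\tilde\varphi\ge\inf_{\rho^2\ge c_3\lambda\kappa p}\E\varphi-o(1),
\end{equation}
where the infimum is taken within $\calP(\gamma,\kappa)$.

By (\ref{identity}), the likelihood ratio of the two marginal laws of $(y,s)$
is proportional to
\[
\det(I+\delta^2M)^{1/2}\exp(-\delta^2s^\top Ds/2).
\]
Let $g(x)=\log(1+\delta^2x)-\delta^2x$. The ratio is then $bF$, where $b$ is
nonrandom and
\[
F=\exp\left[\tfrac12J-\tfrac12\delta^2\{s^\top Ds-\tr(D)\}\right],\qquad
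J=\tr\{g(M)\}-Ng(\omega).
\]
We have $|g'(\omega)|\le\delta^4$, and $|g''|\le\delta^4$ on $[0,\infty)$.
Taylor's formula for each eigenvalue of $M$ gives
$|J|\le\delta^4\{|\tr(D)|+\|D\|^2\}$.

Choose $\iota\in(0,1/2)$ with $\iota+(\alpha+\iota)/(1-2\iota)<\beta$. Apply
Lemma~\ref{Lgram} conditionally on $(A,s)$. It gives a constant $L$, free of
$\lambda$ and $\kappa$, such that for large $p$ the event
\[
\calE=\{|\tr(D)|+\|D\|^2\le LN^2/p^2\}
\]
has probability at least $1-\iota$ under both $\PP_0$ and $\PP_1$. This event
depends only on $y$. On it, $|J|\le L\lambda^2$ and
$\delta^2\|D\|\le L^{1/2}\lambda$. Under $\PP_0$, $s$ is independent of $y$. By
F3, we can therefore choose $\lambda$ so small that
$\E_{\PP_0}(|F-1|1_\calE)\le\iota$. Then
$1\ge\PP_1(\calE)=b\E_{\PP_0}(F1_\calE)\ge b(1-2\iota)$, and
\[
\E_{\PP_1}\tilde\varphi\le\iota+b\E_{\PP_0}(\tilde\varphi F1_\calE)
\le\iota+\frac{\E_{\PP_0}\tilde\varphi+\iota}{1-2\iota}.
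\]
Together with (\ref{reduce}), this gives $\beta_*(c_3\lambda\kappa p)<\beta$
for large $p$, uniformly in $\kappa$. The lower bound in (a) follows.

\medskip\noindent
\emph{Upper bounds.} Reject when $T_W>(2/\alpha)^{1/2}\hat\sigma_W$. By
Lemma~\ref{LT} and Chebyshev's inequality, the size is at most
$\alpha/2+o(1)$. Likewise, there is a constant $C_2$ such that the conditional
power is at least $(1+\beta)/2$ whenever $\mu_W\ge C_2\sigma_W$. It suffices to
show that this event has probability at least $(1+\beta)/2$.

Write $W=S^{-1}$. The pilot operators below are almost surely nonsingular by
C3. Suppose that in suitable coordinates
\begin{equation}\label{pilot}
\E S\preceq CI,\qquad\Pr(S\succeq cI)\to1 .
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
\mu_W\ge\|\Delta\|^4/\ip{\Delta}{S\Delta}.
\end{equation}
Markov's inequality then shows that, with probability at least $(1+\beta)/2$,
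\begin{equation}\label{snr}
\mu_W/\sigma_W\ge c\|\Delta\|^2/\{\tr(\Omega_n^2)\}^{1/2}.
\end{equation}

For (a), use $k=\lfloor n_1/2\rfloor$ pilot observations, and let
$SB=\hat\Sigma B\hat\Sigma$. By invariance we may assume $\Sigma_1=I$. For a
unit vector $e$, the variable $X=(e^\top y_{11})^2-1$ has $\E|X|\le2$. By C2 and
H\"older's inequality, $\E X^2\le\gamma(\E|X|)^2\le4\gamma$. Hence
$\E(e^\top y_{11})^4\le C$. By F1, $\hat\Sigma\succeq I/2$ with probability
$1-o(1)$ when $n\ge C_0p$. Diagonalizing $B$ gives
$\E(y_{11}^\top By_{11})^2\le Cp\|B\|^2$, and so
\begin{equation}\label{ES}
\E\ip{B}{SB}=(1-1/k)\|B\|^2+\E(y_{11}^\top By_{11})^2/k
\le(1+Cp/k)\|B\|^2 .
\end{equation}
Thus (\ref{pilot}) holds. Next,
$\tr(\Omega_1^2)\le\E(y_{11}^\top y_{12})^4\le Cp^2$. By Remark~\ref{remC},
\begin{equation}\label{trOm}
\tr(\Omega_n^2)\le Cp^2/n^2 .
\end{equation}
Also $\tr(\Omega_1)=\E\|y_{11}\|^4-p\ge p^2-p$, so the largest eigenvalue of
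$\Omega_1$ is at least $2/3$. By C4, $\Omega_n\succeq2I/(3\kappa n)$, and hence
$\|\Delta\|^2\ge2\rho^2/(3\kappa n)$. The right side of (\ref{snr}) is at least
$c\rho^2/(\kappa p)$, which proves (a).

For (b), take $n_1'=n_2'=\lfloor\tau\epsilon n/8\rfloor$, and use the other $k$
observations as the pilot. For large $p$, we have $(1-\epsilon/4)k\ge m+2$. Let
$S$ be the pooled within-sample scatter operator of the induced pilot
observations, divided by $k$. The test is invariant under linear isomorphisms
of $\Sym$, so we may assume $\Omega_1+\Omega_2=I$. Then $\E S\preceq I$ and
$I/n\preceq\Omega_n\preceq I/(\tau n)$. The right side of (\ref{snr}) is at
least $c\rho^2/p$. It remains to bound $S$ from below. In these coordinates,
C3 gives
\begin{equation}\label{sb}
\sup_x\Pr(|\ip{a}{w_{ij}}-x|\le t)\le2\gamma t^{1/4}\qquad
\mbox{for }\|a\|\ge1 .
\end{equation}

We use a sample compression argument; compare Floyd and Warmuth (1995). For
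$(a,x_1,x_2)\in\mathbb R^{m+2}$, call $\ip{a}{w_{ij}}-x_i$ the residual of the
pilot observation $(i,j)$. Then $k\ip{a}{Sa}$ is the minimum over $x_1,x_2$ of
the sum of squared residuals. Suppose that $S$ has an eigenvalue below
$\epsilon t^2/8$. Then there is a set $\mathcal I$ of at least
$(1-\epsilon/8)k$ observations such that the polyhedron
\[
\mathcal K=\{(a,x_1,x_2):\mbox{all residuals in }\mathcal I
\mbox{ lie in }[-t,t]\}
\]
contains a point with $\|a\|=1$. This polyhedron is the sum of a bounded
polytope and a linear space. By convexity of $\|a\|$, one of its minimal faces
contains a point with $\|a\|\ge1$. That face is an affine space, defined by
setting the residuals in some $\mathcal J\subset\mathcal I$ equal to $\pm t$,
where $|\mathcal J|\le m+2$.

There are at most $4^k$ choices of $\mathcal I$, $\mathcal J$ and the signs.
Fix one, and condition on the observations in $\mathcal J$. These determine
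the affine space. If it has a point with $\|a\|\ge1$, select one. The residuals
of this point at the observations in $\mathcal I\setminus\mathcal J$ are
independent, and there are at least $\epsilon k/8$ of them. All must lie in
$[-t,t]$. By (\ref{sb}), for a small constant $t$,
\[
\Pr\{S\not\succeq(\epsilon t^2/8)I\}
\le4^k(2\gamma t^{1/4})^{\epsilon k/8}\le2^{-k}.
\]
This proves (\ref{pilot}), and hence (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{exact}]
Here $p,n_1,n_2$ are fixed. First let $n\ge m+2$. Select $m$ of the differences
$w_{ij}-w_{i1}$ with $j\ge2$, and let $S$ be the sum of their outer products.
The statistic
\[
T=\ip{w_{11}-w_{21}}{S^{-1}(w_{11}-w_{21})}
\]
is invariant under linear isomorphisms of $\Sym$, so we may assume
$\Omega_1+\Omega_2=I$. By (\ref{sb}), each difference lies within distance $t$
of the span of its predecessors with probability at most $2\gamma t^{1/4}$.
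Hence $\Pr(\det S<t^{2m})\le2m\gamma t^{1/4}$. Also $\E\tr(S)\le2m^2$. Therefore
$\|S\|_{\op}$, $\|S^{-1}\|_{\op}$ and $\|w_{11}-w_{21}-\Delta\|$ are bounded in
probability, uniformly over the class. A large finite critical value for $T$
thus gives level $\alpha$. Since $\|\Delta\|^2\ge\rho^2/n$, the power tends to
one uniformly as $\rho^2\to\infty$.

\medskip\noindent
\emph{Populations for the lower bound.} Let
\[
y=H^{-1/2}(1+\delta e)^{1/2}U,
\]
where $H$ is positive definite, $0<|\delta|\le1/4$, and $U$ is uniform on the
unit sphere. Let $V$ be uniform on $[-1,1]$ and independent of $U$. In the null
pair, $e=V$ for both samples. In the alternative pair, $e=1/2+\eta V$ for the
first sample and $e=-1/2+\eta V$ for the second, where $0<\eta\le1/2$. Taking
$B=H$ in (\ref{rho}) shows that the alternative has $\rho^2\ge3/(2\eta^2)$, for
all $H$, $\delta$ and sample sizes. Fix $\eta$ so that this is at least $r$.

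We check C2 and C3, taking $H=I$ by invariance. Write $1+\delta e=c_i+aV$,
where $a$ is the same in both samples, and $U^\top BU=b+X$ with $b=\tr(B)/p$.
Then
\[
y^\top By-\E(y^\top By)=abV+(1+\delta e)X .
\]
Put $\sigma^2=\E X^2$ and $\varsigma^2=a^2b^2+\sigma^2$. In both samples the
variance lies between absolute multiples of $\varsigma^2$. Represent
$U=g/\|g\|$ with $g\sim\calN$, so that $\|g\|$ is independent of $U$. Then
$\|g\|^2X$ is a centered Gaussian quadratic form, which gives
$\E X^4\le15\sigma^4$ and hence C2.

Further, $\|g\|^2(X-x)$ is a quadratic form whose matrix has norm at least
$p\sigma/\sqrt2$. Since $\Pr(\|g\|^2\le2p)\ge1/2$, (\ref{cf}) yields
$\sup_x\Pr(|X-x|\le t\sigma)\le C\sqrt t$ when $\sigma>0$. Now let $t\le1/4$,
and consider an interval of length $2t\varsigma$. If
$\sigma\ge\sqrt t\,\varsigma$, conditioning on $V$ shows that $y^\top By$ falls
in it with probability at most $Ct^{1/4}$. Otherwise $|ab|\ge\varsigma/2$, and
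$\Pr(|X|>|b|/2)\le t$ by Chebyshev's inequality. Given $U$ with $|X|\le|b|/2$,
the variable $y^\top By$ is uniform on an interval of length at least
$\varsigma/2$. The probability is then at most $5t$ in total. This proves C3
with an absolute constant.

\medskip\noindent
\emph{Comparison of the mixtures.} A test may ignore observations, so it
suffices to treat $n=m+1$. Give $H$ a prior with a density on the positive
definite cone. Independently, give $\delta$ a fair random sign, and let
$\log|\delta|$ be uniform on $[-2L,-L]$. We show that the null and alternative
mixtures merge in total variation as $L\to\infty$.

The pooled data are equivalent to the directions $\theta_j=y_j/\|y_j\|$ and
the numbers
\[
x_j=\|y_j\|^{-2}=\theta_j^\top H\theta_j/(1+\delta e_j),\qquad j=1,\ldots,m+1 .
\]
The pair $(H,\theta)$ has the same law under both mixtures. It has a joint
density and is independent of $(e,\delta)$. The linear map
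$\Lambda:\Sym\to\mathbb R^{m+1}$ given by
$\Lambda B=(\theta_j^\top B\theta_j)_j$ is almost surely injective. Let $q$ be a
unit normal to its range, and let $\Lambda^+$ be its Moore--Penrose inverse.
Given $\theta$, the vector $x$ is equivalent to $(H',t)=(\Lambda^+x,q^\top x)$.

Fix $(\theta,e)$ and put
$R_\delta=\operatorname{diag}\{(1+\delta e_j)^{-1}\}$. Then $H'=J_\delta H$,
where $J_\delta=\Lambda^+R_\delta\Lambda\to I$ as $\delta\to0$. Since $H$ has a
conditional density, the law of $(H',\delta)$ is within $o(1)$ of that of
$(H,\delta)$ in total variation. Moreover,
\[
t=q^\top R_\delta\Lambda J_\delta^{-1}H'=\delta\,\psi(H',\delta),\qquad
\psi(H,0)=-\sum_jq_je_j(\Lambda H)_j ,
\]
where $\psi$ is smooth in $\delta$ near zero. The entries of $\Lambda H$ are
positive and $e$ has a density, so $\psi(H,0)\ne0$ almost surely.

For such $H$, the map $\delta\mapsto\delta\psi(H,\delta)$ eventually preserves
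or reverses all signs on the support of the prior. In the variable
$\log|\delta|$, it has bounded displacement, and its derivative tends to one
uniformly on $[-2L,-L]$. It therefore changes the law of $\delta$ by $o(1)$ in
total variation. By dominated convergence, under either mixture the law of
$(\theta,H',t)$ is within $o(1)$ of that of $(\theta,H,\delta)$. The latter law
is the same for both mixtures. Hence $\beta_*(r)\le\alpha$, and the constant
test gives equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{power}]
In this proof, constants may also depend on $\kappa$, on $h$, and on the
numbers $\kappa',h'$ fixed below.

\medskip\noindent
\emph{Size and power of the tests.} Consider any sequence of pairs in the
class which either satisfy $H_0$ or have $\rho^2\ge hp$. In (a), use
$k=\lceil(np)^{1/2}\rceil$ pilot observations, and take coordinates with
$\Sigma_1=I$. In (b), put $k=\lceil(nm)^{1/2}\rceil$, and let $S$ be the average
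of the outer products of
\[
\frac{w_{1,2j}-w_{1,2j-1}}{\sqrt{2n_1}}
+\frac{w_{2,2j}-w_{2,2j-1}}{\sqrt{2n_2}},\qquad j=1,\ldots,k .
\]
Here we take coordinates on $\Sym$ with $\Omega_n=I$. In both cases
$n_i'/n_i\to1$. By F1 and (\ref{ES}),
\[
S\succeq\{1-o_P(1)\}I,\qquad\E S\preceq\{1+o(1)\}I .
\]
It follows that $\ip{\Delta}{S\Delta}=\|\Delta\|^2\{1+o_P(1)\}$ and
$\tr(S)=m\{1+o_P(1)\}$. By (\ref{CS}), $\mu_W\ge\|\Delta\|^2\{1-o_P(1)\}$.

In (a), suppose first that $\|\Delta\|_{\op}$ is bounded away from zero. By
(\ref{trOm}), $\sigma_W=O_P(p/n)=o_P(\mu_W)$, and the power tends to one by
Lemma~\ref{LT}. Passing to subsequences, we may therefore assume
$\|\Delta\|_{\op}\to0$ in (a). The condition number of $\Omega_n$ is then at
most $\kappa_1+o(1)$, where $\kappa_1=\kappa$ in (a), by C4, and $\kappa_1=1$ in
(b).

We have $\|W\|_{\op}\le1+o_P(1)$ and
$\tr(W^2)\ge m^3/\tr^2(S)=m\{1+o_P(1)\}$. Hence $\lambda_W=o_P(\sigma_W)$, and
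\[
\frac{\mu_W}{\sigma_W}
\ge\frac{\lambda_{\min}(\Omega_n)\rho^2}{\sqrt{2m}\,\lambda_{\max}(\Omega_n)}
\{1-o_P(1)\}\ge\frac{\rho^2}{\kappa_1p}\{1-o_P(1)\}.
\]
Apply Lemma~\ref{LT} conditionally on the pilot. It shows that
$L_W=o_P(\mu_W+\sigma_W)$ and that $T_W^0/\sigma_W$ is asymptotically standard
normal. For fixed $z$, the test $T_W>z\hat\sigma_W$ thus has null rejection
probability tending to $\Phi(-z)$, and power at least
$\Phi(-z+h/\kappa_1)-o(1)$. The sequence was arbitrary, so both statements are
uniform. Letting $z\downarrow z_\alpha$ gives
$\liminf\beta_*(hp)\ge\Phi(-z_\alpha+h/\kappa_1)$.

\medskip\noindent
\emph{Optimality.} Lemma~\ref{LG} covers (b), and also (a) when $\kappa=1$.
Consider (a) with $\kappa>1$. Fix $\kappa'\in(1,\kappa)$ and $h'>h$, and define
$\eta$, $\omega$ and $\delta$ by
\[
\eta^2=1/(\kappa'-1),\qquad\omega=1/(1+\eta^2),\qquad
\kappa'\omega^2n\delta^2=h'p .
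\]
Then $\omega\eta^2=1/\kappa'$ and $\delta\to0$. Let $N=n+\lceil n^{3/4}\rceil$,
and let $\PP_1$ be as in (\ref{P1}). Under $\PP_0'$, let $(A,y)$ have its
$\PP_1$-marginal law, and let $s\sim\pi^{\otimes N}$ be independent of it. Given
$A$, the $y_j$ are then i.i.d.\ from a mixture $\bar P_A$ of
$P_{A,\delta\ell_1,\eta}$ and $P_{A,\delta\ell_2,\eta}$.

The marginal law of $A$ is proportional to $Z^N(A)\calG(dA)$ as before. Since
$\eta$ is fixed, $Z\le C$ everywhere, and $Z\ge c$ on $\{\|A\|\le2\}$. The density
of this law with respect to $\calG$ is therefore at most $e^{CN}=e^{o(d)}$. By
Gaussian concentration, $\|A\|\to1$ and $\|A\|_{\op}\to0$ in probability. We
restrict attention to such matrices.

Gaussian integration by parts gives
$\E_0(Q_BG)=\E_0(\nabla Q_B^\top\nabla G)/2$. Moreover,
$\nabla Q_A^\top\nabla Q_B/2=y^\top ABy$ has mean $\ip{A}{B}$ and variance at
most $2\|A\|_{\op}^2\|B\|^2$. Let $H$ be bounded with bounded derivative. For
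$\|B\|\le1$, we obtain
\begin{equation}\label{ind1}
\E_0\{Q_BH(Q_A)\}=\ip{A}{B}\E_0H'(Q_A)+O(\|A\|_{\op}).
\end{equation}
For unit $B\perp A$, we obtain in the same way
\begin{equation}\label{ind2}
\E_0\{Q_B^2H(Q_A)\}=\E_0\{y^\top B^2y\,H(Q_A)\}+O(\|A\|_{\op})
=\E_0H(Q_A)+O(\|A\|_{\op}).
\end{equation}
The last step uses (\ref{ind1}) for $B^2$ and
$|\ip{A}{B^2}|\le\|A\|_{\op}$.

Take $H(x)=\phi_\eta(x-z)$ and $H(x)=x\phi_\eta(x-z)$, with $z\to0$. Under
$P_{A,z,\eta}$, the mean of $Q_A$ tends to $0$ and its variance tends to
$\omega\eta^2=1/\kappa'$, by (\ref{llt}). By (\ref{ind1}) and (\ref{ind2}),
uniformly over unit $B\perp A$, the variable $Q_B$ has mean $o(1)$, variance
$1+o(1)$ and covariance $o(1)$ with $Q_A$. Taking $B=ee^\top$ in (\ref{ind1})
shows that the covariance matrix of $y$ tends to $I$ in operator norm. All
these statements pass to $\bar P_A$.

It follows that the pairs $(\bar P_A,\bar P_A)$ and
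$(P_{A,\delta\ell_1,\eta},P_{A,\delta\ell_2,\eta})$ satisfy C4 with
$\kappa'+o(1)<\kappa$. They satisfy C2 and C3 by Lemma~\ref{Lplant}(ii), whose
bounds pass to $\bar P_A$ because $\delta\ell_i\to0$ with $\eta$ fixed. By
(\ref{deriv}) and (\ref{rho}), the second pair has
\[
\rho^2\ge\kappa'\omega^2n\delta^2\{1+o(1)\}\ge hp .
\]
As in (\ref{reduce}), it now suffices to bound the power for testing $\PP_0'$
against $\PP_1$ from $(y,s)$. The two laws have the same $y$-marginal. By
(\ref{identity}), their likelihood ratio is
\[
e^X/\E_{\PP_0'}(e^X\mid y),\qquad X=-\tfrac12\delta^2\{s^\top Ds-\tr(D)\}.
\]

Condition on $A$, and let $K_0$ be $K$ with its diagonal set to zero. The
second-moment operator $\Gamma$ of $\sqrt d\,u_j$ satisfies
$\|\Gamma\|_{\op}\le C$ and $\tr(\Gamma^2)=d\{1+o(1)\}$. Hence
$\E K_{12}^2=\{1+o(1)\}/d$. Since $d\bar P_A/d\calN\le C$, hypercontractivity
gives $\E K_{12}^4\le C/d^2$. Chebyshev's inequality and an expansion of the
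trace give
\[
\|K_0\|^2=\frac{N^2}{d}\{1+o_P(1)\},\qquad
\E\tr(K_0^4)\le C\left(\frac{N^4}{d^3}+\frac{N^3}{d^2}\right)
=o\left(\frac{N^2}{d}\right).
\]
By (\ref{proj}), the sums $\sum_j(K_{jj}-1)^2$ and $\sum_j(K_{jj}-1)^4$ are
$O_P(N/p)=o_P(N^2/d)$. Thus $\|(K-I)^2\|=o_P(N/p)$. We also have
$\|M\|_{\op}\le\eta^{-2}$ and
\[
D=-\omega^2(K-I)+\omega^2M(K-I)^2 .
\]
Consequently $\delta^2\|D+\omega^2K_0\|=o_P(1)$, $\delta^2\|D\|=O_P(1)$ and
$\delta^2\|D\|_{\op}=o_P(1)$. In particular,
\[
X=\tfrac12\delta^2\omega^2s^\top K_0s+o_P(1).
\]
Given $y$, the leading term has variance $\delta^4\omega^4\|K_0\|^2/2$, which
tends in probability to $v^2$, where $v=h'/\kappa'$. The three sums in F2 are
$O\{\delta^8\tr(K_0^4)\}=o_P(1)$. Hence the conditional law of $X$ tends to
$N(0,v^2)$ in probability. By F3, $\E_{\PP_0'}(e^{2X}\mid y)=O_P(1)$, so that
$\E_{\PP_0'}(e^X\mid y)\to e^{v^2/2}$ in probability. Now F5 gives
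$\limsup\beta_*(hp)\le\Phi(-z_\alpha+h'/\kappa')$. Let $h'\downarrow h$ and
$\kappa'\uparrow\kappa$.

Since F5 allows size $\alpha+o(1)$, the bounds obtained here and in
Lemma~\ref{LG} also apply to the tests $T_W>z_\alpha\hat\sigma_W$. Their
minimum powers therefore converge to the stated limits.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{-1.5em}
\setlength{\leftskip}{1.5em}
\setlength{\parskip}{2pt}

\noindent\hspace*{-1.5em}Bandeira, A. S., Kunisky, D., and Wein, A. S. (2020).
Computational hardness of certifying bounds on constrained PCA problems. In
\emph{Innovations in Theoretical Computer Science}.

Bentkus, V. and G\"otze, F. (1999). Optimal bounds in non-Gaussian limit
theorems for U-statistics. \emph{Ann. Probab.}, 27:454--521.

Boot, T. and Ligtenberg, J. W. (2023). Identification- and many moment-robust
inference via invariant moment conditions. arXiv:2303.07822.

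Browne, M. W. (1984). Asymptotically distribution-free methods for the analysis
of covariance structures. \emph{British J. Math. Statist. Psych.}, 37:62--83.

Cai, T. T., Liu, W., and Xia, Y. (2013). Two-sample covariance matrix testing
and support recovery in high-dimensional and sparse settings. \emph{J. Amer.
Statist. Assoc.}, 108:265--277.

Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional
covariance matrices. \emph{Bernoulli}, 19:2359--2388.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities
for polynomials over convex bodies in $\mathbb R^n$. \emph{Math. Res. Lett.},
8:233--248.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data
with applications to gene-set testing. \emph{Ann. Statist.}, 38:808--835.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms.
\emph{Probab. Theory Related Fields}, 75:261--277.

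Diakonikolas, I. and Kane, D. M. (2021). The sample complexity of robust
covariance testing. In \emph{Conference on Learning Theory}.

Diakonikolas, I., Kane, D. M., and Stewart, A. (2017). Statistical query lower
bounds for robust estimation of high-dimensional Gaussians and Gaussian
mixtures. In \emph{IEEE Symposium on Foundations of Computer Science}.

Floyd, S. and Warmuth, M. (1995). Sample compression, learnability, and the
Vapnik--Chervonenkis dimension. \emph{Machine Learning}, 21:269--304.

Kiefer, J. and Schwartz, R. (1965). Admissible Bayes character of $T^2$-,
$R^2$-, and other fully invariant tests for classical multivariate normal
problems. \emph{Ann. Math. Statist.}, 36:747--770.

Layard, M. W. J. (1972). Large sample tests for the equality of two covariance
matrices. \emph{Ann. Math. Statist.}, 43:123--141.

Li, J. and Chen, S. X. (2012). Two sample tests for high-dimensional covariance
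matrices. \emph{Ann. Statist.}, 40:908--940.

Li, Y., Pan, G., and Zhou, W. (2026). When is Hotelling's $T^2$ asymptotically
$F$-distributed? arXiv:2610.12903.

Oliveira, R. I. (2016). The lower tail of random quadratic forms with
applications to ordinary least squares. \emph{Probab. Theory Related Fields},
166:1175--1194.

Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and
sub-Gaussian concentration. \emph{Electron. Commun. Probab.}, 18(82):1--9.

Saunderson, J., Chandrasekaran, V., Parrilo, P. A., and Willsky, A. S. (2012).
Diagonal and low-rank matrix decompositions, correlation matrices, and
ellipsoid fitting. \emph{SIAM J. Matrix Anal. Appl.}, 33:1395--1416.

Schott, J. R. (2007). A test for the equality of covariance matrices when the
dimension is large relative to the sample sizes. \emph{Comput. Statist. Data
Anal.}, 51:6535--6542.

Shu, H. and Zhu, T. (2026). High-dimensional two-sample covariance testing with
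null-preserving transformations. arXiv:2610.11249.

Wang, P. (2026). An F-type normal-reference calibration for high-dimensional
covariance testing. arXiv:2610.30497.

Wang, R. and Xu, W. (2022). An approximate randomization test for the
high-dimensional two-sample Behrens--Fisher problem under arbitrary
covariances. \emph{Biometrika}, 109:1117--1132.

Zhang, J.-T., Wang, J., and Zhu, T. (2022). Two-sample test for
high-dimensional covariance matrices: a normal-reference approach.
arXiv:2212.12338.

\endgroup
\end{document}
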